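# Communication in Sparse Matrix Multiplication Is Hard to Approximate within $M^{1/2-\eta}$ under the Randomized Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse matrix product with $F$ multiply-adds, computed classically with a fast memory of $M$ words, moves between $\Omega(F/\sqrt M)$ and $O(F)$ words under its best schedule. Instance-specific lower bounds and sparsity-aware schedulers both try to locate a given product in this range. We show that no polynomial-time method can always do so within a factor $M^{1/2-\eta}$, for any $\eta>0$, assuming the randomized Satisfiability Hypothesis (rSH). The exponent $1/2$ is optimal. The result holds for $N\times N$ products with one dense operand, both for $M=\lceil\lg N\rceil$ and for $(\lg N)^{1/\eta}\le M\le 2^{(\lg N)^{1-\eta}}$.

Under the same hypothesis, we rule out a factor $2^{(\lg N)^{1-\eta}}$ for fast memories of size $N^\alpha$ with $0<\alpha<2$, and we prove hardness for shared-memory and distributed-memory parallel machines.

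## 1 Introduction

Data movement usually determines the running time of sparse matrix multiplication (SpGEMM), and the amount required depends on where the nonzeros lie. Write $F$ for the number of multiply-adds and $Q(M)$ for the least communication possible with $M\ge3$ words of fast memory. Every instance satisfies

$$\frac{F}{6\sqrt M}\ \le\ Q(M)\ \le\ 4F. \tag{1.1}$$

The left side is the dense bound of Hong and Kung [14]. The right side is the cost of a schedule that reuses nothing.

One would like to narrow this gap for the instance at hand. Ballard et al. [2] determine $Q(M)$ up to a constant factor through a hypergraph partitioning problem, but give no efficient way to solve that problem. Dinh et al. [7] compute lower bounds efficiently, by inserting statistics of the sparsity structure into an entropic optimization program, and their bounds can be strengthened by adding statistics. This raises the question of whether some efficiently computable collection of statistics makes the bound nearly tight on every instance. The companion question is whether a nearly optimal schedule can be found efficiently.

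We answer both questions negatively for classical (non-Strassen) algorithms, assuming rSH. This hypothesis says that 3SAT with $m$ clauses has no randomized $2^{m^{1-\epsilon}}$-time algorithm for any $\epsilon>0$. It is not contradicted by the recent refutation of the Exponential Time Hypothesis [19]. Under rSH we prove the following for a sparse $N\times N$ matrix times a dense one, and for all small constants $\epsilon,\eta>0$.

- **The two ends of (1.1) cannot be told apart in polynomial time** (Theorem 5.1). One family of matrices consists almost entirely of dense blocks. It has cost $O(F/\sqrt M)$ for $M\le(\lg N)^{2-2\epsilon}$, and cost $O(F\sqrt{\lg N/M})$ for $M\le2^{(\lg N)^{1-\epsilon}}$. The other family has cost at least $F/(\lg N)^\epsilon$ throughout this range.
- **The best polynomial-time approximation exponent in $M$ is exactly $1/2$** (Corollary 5.2). This applies to lower bounds and to schedules. For $M=N^\alpha$ with $0<\alpha<2$, we rule out the smaller factor $2^{(\lg N)^{1-\eta}}$ (Theorem 5.4).
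- **Parallel communication is also hard to approximate.** The $M^{1/2-\eta}$ bound holds for $P\le\sqrt N$ shared-memory processors. When $P$ is part of the input, the distributed-memory partitioning problem of [2] cannot be approximated within $(F/P)^{1/3-\eta}$ (Theorem 5.6).

The main difficulty comes from an observation in [7]: communication is not governed by the best single segment of a schedule. Hiding one dense block in a sparse matrix barely changes $Q(M)$. To obtain a gap of $\sqrt M$, a reduction must place nearly *every* nonzero in a hidden dense block, although the reduction itself cannot know where the blocks are.

We arrange this with a zero-knowledge encoding of 3SAT. Rows and columns are partial views of a proof, and each correct proof gives a block. The probability that a random correct proof covers a given entry can be computed without a satisfying assignment. We keep a set of entries for which these probabilities are nearly equal.

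## 2 Background and Motivation

### 2.1 Problem and machine model

We use the model of [7]. The product $C=AB$ consists of the *flops*

$$C[i,k]\mathrel{+}=A[i,j]\,B[j,k]\qquad\text{with } A[i,j]\ne0,\ B[j,k]\ne0,$$

and $F$ is their number. A *schedule* executes each flop once, in any order. It may depend arbitrarily on the sparsity structures.

There are $P$ processors, each with an initially empty fast memory of $M\ge3$ words. They share a slow memory, which holds the inputs at the start and the output at the end. A flop needs its two operands and a partial sum of $C[i,k]$ in one fast memory; we say that it *touches* these three entries. Let $Q_p$ count the loads and stores of processor $p$. We write $Q(M,P)$ for the minimum of $\max_pQ_p$ over all schedules, and $Q(M)=Q(M,1)$.

A *line* is a row or a column. The lines of a submatrix need not be consecutive. We write $\lg$ for $\log_2$ and $\operatorname{nnz}A$ for the number of nonzeros of $A$.

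**Fact 2.1.** *Let $Q_p\ge1$ and $m=\min(M,Q_p)$. The flops of processor $p$ can be split into $\lceil Q_p/m\rceil\le2Q_p/m$ segments, each touching at most $2m$ entries of each of $A$, $B$ and $C$.*

*Proof.* Cut the execution into pieces of at most $m$ transfers. Suppose $m=M$. An operand used in a piece is resident at its start or is loaded during it. An updated entry of $C$ has a partial sum that is resident at its end or is stored during it. If instead $m=Q_p$, there is one piece, in which every operand is loaded and every updated entry is stored. ∎

By the Loomis–Whitney inequality a segment has at most $(2m)^{3/2}$ flops, which gives the left side of (1.1). Three loads and one store per flop give the right side.

An algorithm *approximates $Q$ within $\rho$* if, given the sparsity structures and machine parameters, it returns a number in $[Q/\rho,Q]$ with probability at least $2/3$. A valid lower bound that is always tight within $\rho$ is such an algorithm. A scheduler that is always within $\rho$ of optimal also gives one, by dividing its cost by $\rho$.

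### 2.2 Prior Work

**Communication bounds.** Tight worst-case bounds are known for sparse-sparse products [20] and for sparse-dense products [13]. The latter work, by Greiner and Jacob, already connects communication to small dense submatrices. Random inputs are studied in [1], and instance-specific bounds in [2, 7].

**Hardness.** Strong inapproximability has been studied for partitioning general hypergraphs [21] and for pebbling general computation graphs [3]. Those reductions are free to design the dependency structure, whereas in SpGEMM two sparsity structures dictate it. We know of no earlier hardness result for $Q(M)$ with a factor polynomial in $M$.

**Techniques.** The closest work is Manurangsi's reduction for Densest $k$-Subgraph [17]. Our graph of views and Lemma 4.5 are adapted from it. Chalermsook et al. [4] subsample that graph to exclude bicliques. Manurangsi, Rubinstein and Schramm [18] obtain a tight gap for Densest $k$-Subgraph from an average-case hypothesis. These results guarantee one dense subgraph in a yes-instance, while we need dense subgraphs that cover the whole instance evenly.

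Using zero knowledge to pass from one solution to a cover is an idea of Feige and Kilian [12], who applied it to the chromatic number. Our encoding combines secret sharing, as in [10, 15], with Tseitin's parity constraints [22].

## 3 I/O Complexity Bounds through Local Density

This section gives one condition on $A$ that prevents reuse and another that guarantees it. No complexity assumption is needed here.

### 3.1 Lower Bounds

**Definition 3.1.** A matrix is *$(V,D)$-thin* if every submatrix with $v\le V$ lines has at most $Dv$ nonzeros.

The next proof is the degeneracy argument familiar from triangle listing [5].

**Lemma 3.2.** *Let $A$ be $(V,D)$-thin, and let $B$ be arbitrary.*

*(a) Suppose a set of flops touches at most $DV$ entries of $A$, and touches $x$ entries of $B$ and $C$ in total. Then it has at most $2Dx$ flops.*

*(b) If $2M\le DV$, every schedule satisfies $\sum_pQ_p\ge F/(16D)$.*

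*Proof.* For any nonempty set of $z\le DV$ nonzeros of $A$, some line contains between $1$ and $2D$ of them. Otherwise the set would occupy $v<z/D\le V$ lines, contradicting thinness.

Start with the touched entries of $A$. Repeatedly choose such a line, assign its remaining entries to it, and remove them. Each line is assigned at most $2D$ entries.

Charge the flop $(i,j,k)$ to $C[i,k]$ if $A[i,j]$ was assigned to row $i$, and to $B[j,k]$ if it was assigned to column $j$. No entry is charged more than $2D$ times, which proves (a).

By (a) and Fact 2.1, processor $p$ performs at most $(2Q_p/m)\cdot2D\cdot4m=16DQ_p$ flops. This proves (b). ∎

As an example, let $M=d^2$ and let $B$ be dense. Compare a direct sum of dense $d\times d$ blocks with the matrix of a $d$-regular bipartite graph of the same size and girth greater than $2M$, which exists for suitable sizes by [11]. The two products have the same dimensions, nonzero counts, degree vectors, reduction counts and spectral norms. The first costs $O(F/\sqrt M)$. The second matrix is $(2M,1)$-thin, so its product costs $\Omega(F)$.

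Thus these statistics from [7] can miss the entire gap. Counting 4-cycles would separate this particular pair. The instances of Section 4 are designed to resist every efficiently computable statistic.

### 3.2 Upper Bounds

**Definition 3.3.** A square matrix $A$ has a *$(T,\Lambda)$-block cover* if there are a random index set $R$ with $|R|\le T$ and a number $p>0$ such that

$$p\le\Pr[i,j\in R]\le2p\quad\text{for every nonzero }A[i,j],\qquad p\cdot\operatorname{nnz}A\ge T^2/\Lambda .$$

So the submatrices $R\times R$ cover the nonzeros evenly, and they have average density at least $1/\Lambda$.

**Lemma 3.4.** *Let $A$ have a $(T,\Lambda)$-block cover, and let $B$ be dense with $L\ge M$ columns.*

*(a) If $M\le T$, then $Q(M)\le46F\sqrt{\Lambda/M}$.*

*(b) Let $0<\theta<1$, and let $t$ be a positive integer with $T\ge t(2\Lambda/\theta)^t$. Then all but a $\theta$ fraction of the nonzeros of $A$ can be partitioned into dense $t\times t$ submatrices. If also $M\le t^2$, then $Q(M)\le16F/\sqrt M+4\theta F$.*

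*Proof.* We first schedule one block, using density-dependent tiles as in [13]. Consider $z\ge1$ nonzeros inside a submatrix with at most $S$ rows and $S$ columns. We claim that if $S\ge M$ or $z\ge M$, their flops can be executed at cost at most

$$16\,LS\sqrt{z/M}. \tag{3.1}$$

Put $\sigma=\sqrt z/S\le1$ and $m=M/3$. If $\sigma\sqrt m<1$, executing the flops one by one costs $4zL\le4LS\sqrt{z/m}$.

Otherwise $z\ge S^2/m$, so $z\ge M$ under either assumption. Tile the affected rows of $C$ by tiles with $x=\lfloor\sqrt m/\sigma\rfloor$ rows and $y=\lfloor\sigma\sqrt m\rfloor$ columns. Hold one tile in fast memory. For each column $j$ of the block, load the $y$ relevant entries of row $j$ of $B$, then stream the relevant entries of $A$. This uses $xy+y+1\le M$ words. The costs are at most

- $2LS$ for $C$;
- $\lceil S/x\rceil LS\le2LS\sqrt{z/m}+LS$ for $B$;
- $z\lceil L/y\rceil\le4LS\sqrt{z/m}$ for $A$.

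Their sum is at most $9LS\sqrt{z/m}$, which proves (3.1).

(a) Draw independent copies $R_1,R_2,\dots$ of $R$, and assign each nonzero to the first $R_a\times R_a$ containing it. Almost surely every nonzero is assigned. The number $z_a$ assigned in step $a$ has mean at most $2p(1-p)^{a-1}\operatorname{nnz}A$. By Jensen's inequality,

$$\mathbb E\sum_a\sqrt{z_a}\le\frac{\sqrt{2p\operatorname{nnz}A}}{1-\sqrt{1-p}}\le\sqrt{\frac{8\operatorname{nnz}A}{p}}\le\frac{\sqrt{8\Lambda}\,\operatorname{nnz}A}{T}.$$

Fix an outcome that meets this bound, and apply (3.1) to each step with $S=T$. Since $F=L\operatorname{nnz}A$ and $16\sqrt8<46$, part (a) follows.

(b) Take any set $E$ of at least $\theta\operatorname{nnz}A$ nonzeros, and put $\beta=\theta/\Lambda$. Some $R\times R$ contains at least $\beta T^2$ members of $E$; in particular $\beta\le1$. Pad this submatrix with empty lines to size $T\times T$.

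We use the Kővári–Sós–Turán count [16]. The hypothesis gives $\beta T\ge2t$. By convexity, the average number of rows whose entries in a random set of $t$ columns all belong to $E$ is at least

$$T\binom{\beta T}{t}\Big/\binom Tt\ \ge\ T(\beta/2)^t\ \ge\ t.$$

Hence $E$ contains a dense $t\times t$ submatrix.

Remove such submatrices until less than a $\theta$ fraction of the nonzeros remains. Schedule each removed submatrix by (3.1) with $S=t$ and $z=t^2$. Execute the remaining flops one by one. ∎

## 4 Hard Sparsity Structures

### 4.1 Preliminaries

The Satisfiability Hypothesis is due to Stearns and Hunt. We use its randomized version in the following equivalent form [19, Lemma 2.1 and Theorem 7.1].

**Hypothesis 4.1 (rSH).** For every $\epsilon>0$, no bounded-error randomized algorithm decides 3SAT on $m$ clauses in time $O(2^{m^{1-\epsilon}})$.

**Fact 4.2** (Dinur [8]; see [17, Theorem 6]). *There are constants $0<\delta<1$ and $\Delta\in\mathbb N$ and a polynomial-time map with the following properties. It takes a 3CNF formula with $m$ clauses to a 3CNF formula $\varphi$ with $n=O(m\operatorname{polylog}m)$ clauses, in which each variable occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\delta n$ clauses of $\varphi$.*

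In the second case we call $\varphi$ *far from satisfiable*. By repeating literals and taking disjoint copies, we assume that each clause has exactly three literals and that $n\ge m$. Throughout, $n$ is sufficiently large.

The rest of this section proves the following unconditional statement.

**Theorem 4.3.** *Fix a rational $\kappa\in(0,1/20)$. There is a randomized algorithm that maps $\varphi$, in time $N^{O(1)}$, to a symmetric $N\times N$ sparsity structure $A$ with no zero line, where $\lg N=\Theta(n^{1-\kappa}\lg n)$. With probability at least $0.9$:*

1. *If $\varphi$ is satisfiable, then $A$ is a direct sum of copies of a matrix with a $(T,192\lg N)$-block cover, where $\lg T=\Theta(n^{1-10\kappa})$.*
2. *If $\varphi$ is far from satisfiable, then $A$ is $(V,D)$-thin, where $\lg V=\Theta(n^{1-20\kappa})$ and $D=\Theta(n^{19\kappa}\lg n)$.*

### 4.2 Hiding the assignment

We encode an assignment as a bit string, called a *proof*, with one constant-size *gadget* for each variable and each clause. Every check will read at most nine bits. Yet reading eighteen bits from every gadget will reveal nothing about the assignment. Arithmetic on bits is modulo 2.

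Let $s=72\Delta+19$. The gadget of a variable $x$ has $s$ *shares* $x_1,\dots,x_s$, whose sum is the encoded value of $x$. For a literal $\ell$ on $x$, set $\bar\ell_a=x_a+1$ if $\ell$ is positive and $a=1$, and set $\bar\ell_a=x_a$ otherwise. Then $\sum_a\bar\ell_a=1$ exactly when $\ell$ is false.

The gadget of a clause $\psi=\ell\vee\ell'\vee\ell''$ has one bit $f_e$ for each edge $e$ of the grid graph on $[s]^3$. For each grid point $(a,a',a'')$ we impose the *check*

$$\sum_{e\ni(a,a',a'')}f_e=\bar\ell_a\,\bar\ell'_{a'}\,\bar\ell''_{a''}. \tag{4.1}$$

A check involves at most six edge bits and three shares.

Summed over all grid points, the left sides of (4.1) give $0$. The right sides give $1$ exactly when $\psi$ is false. Hence *every violated clause has a violated check*. Conversely, on a connected graph, any prescribed vertex parities with total $0$ are realized by some set of edges. So the checks of a satisfied clause can all be met.

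Pad the gadgets with unused bits to a common constant size $s_0$, a power of two. Given a satisfying assignment, draw a *random correct proof* as follows:

1. For each variable independently, choose its shares uniformly subject to their sum.
2. For each clause independently, choose a uniform solution of (4.1).
3. Set the unused bits to zero.

**Lemma 4.4.** *Let $J$ be a set of positions with at most 18 in each gadget. From $\varphi$ and $J$ alone, one can compute a distribution on $\{0,1\}^J$ in time $2^{O(|J|)}n^{O(1)}$. If $\varphi$ is satisfiable, it is the distribution of a random correct proof restricted to $J$.*

*Proof.* For a clause $\psi$, let $J_\psi$ be its grid edges that belong to $J$. Let $I_\psi\subseteq[s]$ consist of all coordinates of their endpoints. Then $|I_\psi|\le4|J_\psi|\le72<s$.

Delete $J_\psi$ from the grid. An axis-parallel plane whose fixed coordinate lies outside $I_\psi$ loses no edge. Such planes exist in all three directions, and planes in different directions meet. Therefore one component contains every point outside $I_\psi^3$. Call the other components *small*.

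Condition on the shares of a random correct proof. Values on $J_\psi$ extend to a solution of (4.1) exactly when, for each component, the bits on the edges leaving it sum to the total right side over that component. These equations add up to $0=0$, so the equation of the large component is redundant.

A linear projection of the uniform distribution on an affine space is uniform on its image. Hence the bits on $J_\psi$ are uniform subject to the equations of the small components. Those equations involve only shares with index in $I_\psi$.

Call a share $x_a$ *relevant* if it belongs to $J$, or if $a\in I_\psi$ for a clause $\psi$ containing $x$. Each variable has at most $18+72\Delta<s$ relevant shares. The relevant shares are therefore independent and uniform, whichever assignment is encoded.

The required distribution can now be described without an assignment. Choose the relevant shares uniformly. Then choose the bits on each $J_\psi$ uniformly subject to its small-component equations, and set unused bits to zero.

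This is well defined even for unsatisfiable $\varphi$. The small-component equations are always solvable, because changing one right side in the large component can make the total $0$. Only $O(|J|)$ bits are involved, so we can compute all probabilities by enumeration. ∎

### 4.3 Views

Let $h$ be the least power of two with $h\ge n^\kappa$. Add fewer than $h$ unused gadgets, and divide the gadgets into $g=\Theta(n/h)$ *groups* of $h$. Each group has $b=hs_0$ positions, and a proof has $w=gb=\Theta(n)$ positions.

A *claim* is a position together with a bit value. Two claims *contradict* each other if they give different values to the same position. A *view* has nine ordered slots for each group, each holding a claim about that group; repetitions are allowed. There are

$$N_0=(2b)^{9g}$$

views. For any fixed proof, exactly $K=b^{9g}$ views consist only of true claims.

A view is *valid* if it contains no contradictory claims and does not give violating values to all the bits of a check. Two views are *compatible* if no claim of one contradicts a claim of the other.

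For a set $X$ of claims, let $U(X)$ be the set of valid views whose claims all lie in $X$. Let $X^*$ be the set of claims that contradict nothing in $X$. Define

$$\gamma=\left\lfloor\frac{\delta n}{16\Delta h(2b)^9}\right\rfloor=\Theta(n^{1-10\kappa}).$$

The next lemma is a product-form version of [17, Lemma 9].

**Lemma 4.5.** *If $\varphi$ is far from satisfiable, then every set $X$ of claims satisfies*

$$|U(X)|\cdot|U(X^*)|\le2^{-4\gamma}K^2.$$

*Proof.* At each position, either $X$ and $X^*$ have the same single claim, or one has both claims and the other has none. Call a position of the second kind *split*.

Within a group, the sizes of $X$ and $X^*$ sum to $2b$, so their product is at most $b^2$. Hence there are at most $K^2$ pairs $(u,u')$ of views, valid or not, with $u$ drawn from $X$ and $u'$ from $X^*$. If there are no such pairs, we are done. Otherwise choose one uniformly. Its slots are independent, and each is uniform over at most $2b$ claims. We bound the probability that both views are valid.

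Form a proof by taking the common claim at each position that is not split, and zero elsewhere. At least $\delta n$ clauses have a check that this proof violates. The checks of one clause involve at most four groups, and each group is involved in at most $h\Delta$ clauses. We can therefore greedily select at least $\delta n/(4h\Delta)$ violated checks that involve pairwise disjoint sets of groups.

Each selected check yields a set of at most nine claims, contained in $X$ or in $X^*$, that no valid view contains in full. If the check reads a split position, take the two claims at that position. Otherwise take the claims of $X$ at the positions it reads.

Assign these claims to distinct slots of the corresponding view, $u$ or $u'$. They all appear in those slots with probability at least $(2b)^{-9}$. The events for different selected checks are independent. So both views are valid with probability at most

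$$\exp\!\left(-\frac{\delta n}{4h\Delta(2b)^9}\right)\le2^{-4\gamma}.\qquad∎$$

### 4.4 Sampling

Put $\tau=2^\gamma$ and $q=\tau/K$. Since $\gamma\le g$, we have $q\le1$. Let $\mathcal S$ contain each valid view independently with probability $q$. Let $G$ be the graph on $\mathcal S$ in which distinct compatible views are adjacent. Define

$$d=\left\lceil\frac{3w}\gamma\right\rceil=\Theta(n^{10\kappa}),\qquad r=\left\lceil\frac{4\lg N_0}\gamma\right\rceil=\Theta(n^{9\kappa}\lg n),\qquad V=2^{\lfloor\gamma/(2d)\rfloor}.$$

It would not be enough to exclude bicliques from $G$, because a submatrix without large dense blocks can still support a great deal of reuse. We exclude every small subgraph of large minimum degree.

**Lemma 4.6.** *If $\varphi$ is far from satisfiable, then with probability $1-o(1)$ every set of $v\le V$ vertices of $G$ spans at most $16rdv$ edges.*

*Proof.* Call a set $X$ of claims *light* if $q|U(X)|\le2^{-\gamma}$. Lemma 4.5 gives $q|U(X)|\cdot q|U(X^*)|\le2^{-2\gamma}$. Hence at least one of $X$ and $X^*$ is light.

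If a fixed set of views has expected sample size $\xi$, it contains at least $a$ sampled views with probability at most $\xi^a$. We use this bound twice.

*First event: every light $X$ has $|U(X)\cap\mathcal S|<d$.* There are $4^w$ sets of claims, so this fails with probability at most $4^w2^{-\gamma d}\le2^{-w}$.

To state the second event, let $Z$ be any set of at most $V$ views, sampled or not. For each choice of $d$ distinct members of $Z$, let $X$ be the set of all their claims. Let $\Gamma(Z)$ be the union of $U(X^*)$ over those choices for which $X^*$ is light. The set $\Gamma(Z)$ does not depend on $\mathcal S$, and

$$q|\Gamma(Z)|\le V^d2^{-\gamma}\le2^{-\gamma/2}.$$

*Second event: every such $Z$ has $|\Gamma(Z)\cap\mathcal S|\le r|Z|$.* This fails with probability at most

$$\sum_{z\ge1}N_0^z\,2^{-\gamma rz/2}\le\sum_{z\ge1}N_0^{-z}=o(1).$$

Assume both events, and let $Z\subseteq\mathcal S$ with $|Z|\le V$. Suppose a vertex $u$ has $d$ neighbors in $Z$, and let $X$ be the set of their claims. These neighbors lie in $U(X)$, so $X$ is not light by the first event. Hence $X^*$ is light. Since $u$ is compatible with all $d$ neighbors, $u\in U(X^*)\subseteq\Gamma(Z)$. The second event now shows that

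$$\text{at most } r|Z| \text{ vertices of } G \text{ have } d \text{ or more neighbors in } Z. \tag{4.2}$$

Suppose a subgraph on $v$ vertices, $1\le v\le V$, has minimum degree at least $16rd$. Put each of its vertices in $Z$ independently with probability $1/(4r)$. For each of its vertices, the number of neighbors in $Z$ has mean at least $4d$ and variance at most its mean. By Chebyshev's inequality, this number is below $d$ with probability at most $4/9$.

The expected number of vertices with at least $d$ neighbors in $Z$ is therefore at least $5v/9$. By (4.2) it is at most $r\,\mathbb E|Z|=v/4$, a contradiction.

So every nonempty subgraph on at most $V$ vertices has a vertex of degree below $16rd$. Removing such vertices one at a time proves the lemma. ∎

### 4.5 The matrix

*Proof of Theorem 4.3.* Let $u,u'\in\mathcal S$, possibly equal. The set $J$ of positions they mention has at most 18 elements in each gadget. Let $\mu(u,u')$ be the probability, under the distribution of Lemma 4.4, that all their claims are true. The function $\mu$ is symmetric, and it vanishes on incompatible pairs.

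For each integer $0\le\nu\le2\lg N_0$, form the class of ordered pairs

$$E_\nu=\{(u,u')\in\mathcal S^2:\ 2^{-\nu-1}<\mu(u,u')\le2^{-\nu}\}.$$

Choose a class of greatest total $\mu$-weight. Let $A_0$ have this class as its set of nonzeros, with zero lines deleted. If the class is empty, let $A_0$ be the $1\times1$ identity.

Let $A$ be the direct sum of the fewest copies of $A_0$ that give dimension $N\ge N_0$. Then $N<2N_0$, and $A$ is symmetric with no zero line. Since $|J|\le18g$, the construction takes time $N^{O(1)}$.

*Suppose $\varphi$ is far from satisfiable.* Every off-diagonal nonzero of $A_0$ is an edge of $G$. By Lemma 4.6, a submatrix of $A_0$ with $v\le V$ lines has at most $2\cdot16rdv+v$ nonzeros. So $A_0$ is $(V,D)$-thin with $D=33rd$. Direct sums preserve thinness, which proves part 2.

*Suppose $\varphi$ is satisfiable.* For a proof $\pi$ that passes all checks, let $R_\pi$ be the set of sampled views whose claims are all true of $\pi$. All $K$ candidate views are valid, so $|R_\pi|$ is binomial with mean $\tau$. By the Chernoff bound, with probability at least $1-2^w\cdot2e^{-\tau/8}=1-o(1)$, every such $\pi$ satisfies

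$$\tau/2\le|R_\pi|\le2\tau.$$

Fix a sample with this property, and let $\pi$ be a random correct proof. Lemma 4.4 gives $\mu(u,u')=\Pr[u,u'\in R_\pi]$. The total weight of all pairs is therefore $\mathbb E|R_\pi|^2\ge\tau^2/4$.

Pairs in no class have total weight at most $1$, and there are at most $3\lg N_0$ classes. Hence the chosen class $E_\nu$ has weight at least $\tau^2/(24\lg N_0)$.

Put $p=2^{-\nu-1}$ and $T=2\tau$. Each nonzero of $A_0$ lies in $R_\pi\times R_\pi$ with probability between $p$ and $2p$, and

$$p\cdot\operatorname{nnz}A_0\ge\frac{\tau^2}{48\lg N_0}\ge\frac{T^2}{192\lg N}.$$

So $R_\pi$, restricted to the indices of $A_0$, is the block cover required in part 1. ∎

## 5 Hardness of Approximation

In this section $A$ is a symmetric $N\times N$ sparsity structure with no zero line, $B$ is a dense $N\times N$ matrix, and $N$ is sufficiently large. Polynomial-time algorithms may be randomized.

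### 5.1 Serial Bounds

**Theorem 5.1.** *Assume rSH. Fix $\epsilon\in(0,1)$ and write $\lambda=(\lg N)^{1-\epsilon}$. No polynomial-time algorithm, given $A$, distinguishes the following two cases.*

- ***High reuse.*** *All but a $1/\lg N$ fraction of the nonzeros of $A$ can be partitioned into dense $\lceil\lambda\rceil\times\lceil\lambda\rceil$ submatrices, and*

$$Q(M)\le\frac{20F}{\sqrt M}\quad(3\le M\le\lambda^2),\qquad Q(M)\le640F\sqrt{\frac{\lg N}{M}}\quad(3\le M\le2^\lambda).$$

- ***Low reuse.*** *$Q(M)\ge F/(\lg N)^\epsilon$ for all $3\le M\le2^\lambda$.*

*Proof.* Apply Fact 4.2 and then Theorem 4.3 with a rational $0<\kappa\le\epsilon/40$. For large $n$ we have $\sqrt n\le\lg N\le n$, so $\lambda\le n^{1-\epsilon}$. Also $\lg T=\Omega(n^{1-\epsilon/4})$, $\lg V=\Omega(n^{1-\epsilon/2})$ and $D=o(n^{\epsilon/2})$. With $t=\lceil\lambda\rceil$, these estimates give

$$T\ge t\,(384\lg^2N)^t\ge2^\lambda,\qquad V\ge2^{\lambda+1},\qquad16D\le(\lg N)^\epsilon. \tag{5.1}$$

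If $\varphi$ is satisfiable, apply Lemma 3.4 to each summand of $A$, with $\Lambda=192\lg N$ and $\theta=1/\lg N$. Part (b) gives the partition. It also gives the first bound, because $\theta\le1/\sqrt M$ when $M\le\lambda^2$. Part (a) gives the second bound, because $46\sqrt{192}<640$.

If $\varphi$ is far from satisfiable, Lemma 3.2(b) and (5.1) give the low-reuse case.

A polynomial-time distinguisher, with its error reduced by repetition, would therefore decide 3SAT on $m$ clauses in time $N^{O(1)}=2^{m^{1-\kappa}\operatorname{polylog}m}$. This contradicts rSH. ∎

**Corollary 5.2.** *Assume rSH and fix $\eta\in(0,1/2)$. No polynomial-time algorithm approximates $Q(M)$ within $M^{1/2-\eta}$. This holds even if $M$ is fixed to $\lceil\lg N\rceil$, or to any polynomial-time computable function of $N$ with*

$$(\lg N)^{1/\eta}\le M\le2^{(\lg N)^{1-\eta}}.$$

*Proof.* Use Theorem 5.1 with $\epsilon=\eta/2$. For $M=\lceil\lg N\rceil$, the two cases differ by a factor $\Omega(M^{1/2-\eta/2})$. In the other range $\lg N\le M^\eta$, so they differ by a factor $\Omega(\sqrt M/(\lg N)^{3/4})=\Omega(M^{1/2-3\eta/4})$. ∎

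By (1.1), the number $F/(6\sqrt M)$ approximates $Q(M)$ within $24\sqrt M$. The exponent in Corollary 5.2 is therefore optimal.

Extra memory does not help a scheduler. Suppose $\epsilon<1/2$ and $A$ is promised to be in the high-reuse case, so that it attains the dense bound with $\lceil\lg N\rceil$ words. Under rSH, no polynomial-time algorithm can always find a schedule of cost below $F/(\lg N)^\epsilon$, even if the schedule may use $2^\lambda$ words. Such a schedule can be checked, and it does not exist in the low-reuse case.

### 5.2 Large Fast Memories

To reach memories of polynomial size, we replace entries by tiles.

**Lemma 5.3.** *Let $A$ be $(V,D)$-thin, where $V\ge2$ is an integer. Obtain $A'$ by replacing each nonzero with a dense $y\times y$ tile and each zero with a zero tile. Then $A'$ is $(y(V-1),2yD)$-thin.*

*Proof.* Any set $Z$ of $z$ lines of $A$ spans at most

$$Dz+\frac{Dz(z-1)}{V-1}$$

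nonzeros. For $z\le V$ this is thinness. For $z>V$, apply thinness to a random $V$-subset of $Z$, which retains each nonzero with probability $V(V-1)/(z(z-1))$.

Now take a submatrix of $A'$ with $v\le y(V-1)$ lines and $x$ nonzeros. For each line of $A$, independently choose one of its $y$ copies. Let $Z$ consist of the lines whose chosen copy belongs to the submatrix.

The size $z$ of $Z$ is a sum of independent indicators with mean $v/y\le V-1$, so $\mathbb E[z(z-1)]\le(v/y)^2$. Hence $Z$ spans at most $2Dv/y$ nonzeros in expectation. Each nonzero of the submatrix has both its lines chosen with probability $y^{-2}$, so this expectation is at least $x/y^2$. Therefore $x\le2yDv$. ∎

**Theorem 5.4.** *Assume rSH. Fix a rational $\alpha\in(0,2)$ and $\eta\in(0,1)$. No polynomial-time algorithm approximates $Q(\lfloor N^\alpha\rfloor)$ within $2^{(\lg N)^{1-\eta}}$.*

*Proof.* Take the instances from the proof of Theorem 5.1 with $\epsilon=\eta/2$, and put $M_0=\lfloor2^\lambda\rfloor$. Let $y$ be the least positive integer with $(yN)^\alpha\le y^2M_0$. Then $2\le y\le N^{O(1)}$.

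Form $A'$ as in Lemma 5.3. Its product with a dense matrix has dimension $N'=yN$ and $y^3F$ flops. By the minimality of $y$, the memory size $M=\lfloor N'^\alpha\rfloor$ satisfies $y^2M_0/4\le M\le y^2M_0$.

In the satisfiable case, run the schedule for memory $\lfloor M_0/4\rfloor$ with tiles in place of words. Its cost is $O(y^2F\sqrt{\lg N/M_0})$.

In the other case, $M_0\le V-1$ by (5.1). Lemmas 5.3 and 3.2(b) then show that the cost is at least $y^2F/(32D)$.

The ratio of these bounds is $2^{\lambda/2}/(\lg N)^{O(1)}$. Since $\lg N'=O(\lg N)$, it exceeds $2^{(\lg N')^{1-\eta}}$. ∎

### 5.3 Parallel Bounds

**Corollary 5.5.** *Assume rSH, and let $\eta$ and $M$ be as in Corollary 5.2. For any polynomial-time computable processor count $P\le\sqrt N$, no polynomial-time algorithm approximates $Q(M,P)$ within $M^{1/2-\eta}$.*

*Proof.* Use the same instances. In the satisfiable case, divide the columns of $B$ and $C$ evenly. Each processor receives between $M$ and $2N/P$ columns, so by Lemma 3.4 its cost is at most $2/P$ times the serial upper bound. In the other case, Lemma 3.2(b) gives $Q(M,P)\ge F/(16DP)$. The gap shrinks by a factor of at most two. ∎

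We turn to the distributed-memory problem of Ballard et al. [2, Section 4.1]. Each flop and each nonzero of $A$, $B$ and $C$ is assigned to one of $P$ processors. A processor *meets* an entry if it owns the entry or has a flop touching it. An entry is *cut* if at least two processors meet it. The cost of a processor is the number of cut entries it meets.

Let $W(P)$ be the least possible maximum cost when each processor receives at most $2F/P$ flops. There is no memory constraint. Any such division of the flops achieves cost at most $6F/P$, provided each entry is owned by a processor that uses it.

**Theorem 5.6.** *Assume rSH and fix $\eta\in(0,1/3)$. Given $A$ and $P$, no polynomial-time algorithm distinguishes $W(P)\le(F/P)^{2/3+\eta/3}$ from $W(P)\ge(F/P)^{1-\eta/3}$. In particular, none approximates $W(P)$ within $(F/P)^{1/3-\eta}$.*

*Proof.* Take the instances from the proof of Theorem 5.1 with $\epsilon=1/2$. Put

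$$M=\lfloor2^{\lambda/2}\rfloor,\qquad\rho=\frac1{640}\sqrt{\frac M{\lg N}},\qquad P=\left\lceil\frac F{\rho M}\right\rceil.$$

Since $F\ge N^2\ge\rho M$, we have $\rho M/2\le F/P\le\rho M$. Thus $F/P=M^{3/2-o(1)}$, while $D=M^{o(1)}$.

In the satisfiable case $2N^2\le Q(M)\le F/\rho$, because all of $B$ is read and all of $C$ is written. We may therefore reject the formula at once unless $2N^2\le F/\rho$.

*Suppose $\varphi$ is satisfiable.* Fact 2.1 divides the flops into $P$ sets, some possibly empty, each touching at most $6M$ entries. We balance them as in the alias method [23].

Let $c=\lceil F/P\rceil$. We maintain that when $a$ processors remain, there remain $a$ sets with at most $ac$ flops in total. Give the next processor the smallest set, which has at most $c$ flops. Then add flops from the largest other set, until the load is $c$ or that set is empty. If the load reaches $c$, the invariant persists. Otherwise every remaining set has at most $c$ flops, and it persists again.

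Each processor now has at most $c\le2F/P$ flops, taken from at most two sets. Assign each entry to a processor that uses it. Then $W(P)\le12M=(F/P)^{2/3+o(1)}$.

*Suppose $\varphi$ is far from satisfiable.* Each processor has at most $2\rho M\le DV$ flops, so Lemma 3.2(a) applies to it. Summed over the processors, the numbers of touched entries of $B$ and $C$ total at least $F/(2D)$. Uncut entries contribute at most $2N^2\le F/\rho\le F/(4D)$ to this sum. Hence

$$W(P)\ge\frac F{4DP}=(F/P)^{1-o(1)}.$$

A distinguisher would thus contradict rSH as in Theorem 5.1. ∎

## 6 Discussion, Conclusion, and Future Work

Under rSH, no polynomial-time analysis of a sparsity structure improves the worst-case exponent of the gap in (1.1). This includes every polynomial-time extension of the entropic program of [7], and every polynomial-time reordering or partitioning method. Our instances are artificial, so the result is consistent with the good empirical behavior reported in [7]. A tightness guarantee with a smaller exponent will have to restrict the matrices or the memory size.

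**The hypothesis.** When $M$ is part of the input, much less than rSH is needed. Take $\kappa=0.045$ and $M=V/2$ in Theorem 4.3. Lemmas 3.2 and 3.4 then give a gap of $\sqrt M/(\lg M)^{O(1)}$. A polynomial-time approximation within $M^{1/2-\eta}$ would therefore solve 3SAT on $m$ clauses in randomized time $2^{O(m^{0.96})}$.

On the other hand, the case $M=\lceil\lg N\rceil$ is unlikely to be NP-hard. By [2, Theorem 4.10], $Q(M)$ is determined up to a constant factor by a set cover problem with $N^{O(M)}$ maximal sets, each of size $O(M^{3/2})$. The greedy algorithm [6] approximates it within $O(\lg M)$, in quasipolynomial time for this $M$. NP-hardness of our gap would therefore put NP in quasipolynomial time.

**Open questions.** For $M=N^\alpha$ our hardness factor is almost polynomial, and we do not determine the best exponent in that range. We also do not know whether the factor $\sqrt{\lg N}$ in Theorem 5.1 can be removed, or whether the sampling can be derandomized. Finally, it would be useful to find the approximation exponent for sparse versions of the general loop nests of [9].
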